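# Uniqueness of the Optimal Soft Threshold in Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Gaussian noise, the mean square error (MSE) of soft-thresholding has at most one optimal threshold for every signal. Zhang, who proved this for the thresholding neural network, left other noise distributions open and expected the result to hold for his smooth thresholding function. Both questions are answered here for zero-mean noise with a density and finite variance. A necessary and sufficient condition is given under which, for every signal, all stationary thresholds below the largest noise amplitude are optimal. When it fails, some signal has two distinct optimal thresholds. The condition holds for symmetric noise with a nondecreasing hazard rate. The optimum is then unique, apart from explicit exceptions when the tail is exactly exponential. The condition fails for Student, gamma, Rayleigh and Gumbel noise. For the mixture $(1-\varepsilon)N(0,1)+\varepsilon N(0,\tau^2)$, $\tau>1$, the boundary is $\tau^2-1\sim2/\log(1/\varepsilon)$ as $\varepsilon\to0$. Finally, Zhang's smooth function is shown to lose uniqueness even in Gaussian noise, for every positive smoothing parameter. An infinitely differentiable function that keeps uniqueness in Gaussian noise is constructed.**

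***Index Terms*—Hazard rate, local minima, mean square error (MSE), non-Gaussian noise, soft-thresholding, thresholding neural network (TNN).**

## I. Introduction

Soft-thresholding in a transform domain is a standard method of noise reduction [1]. The thresholding neural network (TNN) of Zhang [2] learns the threshold by gradient descent on the MSE. The MSE is not convex, so the method needs a guarantee that a stationary threshold is optimal. Theorem 1 of [2] gives this guarantee in Gaussian white noise. The remarks following it leave other commonly used noise distributions as an open question. They also anticipate that the theorem holds for the smooth thresholding function introduced in [2].

Later, Mousavi, Maleki and Baraniuk [3] proved quasi-convexity of the risk for random signals and carried it over to the asymptotic risk of the LASSO. Their scalar result also assumes Gaussian noise. Averkamp and Houdré [4], [5] studied soft-thresholding in non-Gaussian noise, with emphasis on minimax performance. We know of no earlier answer to either question of [2].

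Three questions are therefore considered. 1) Which noise distributions give the guarantee for every signal? 2) How badly can it fail for the others? 3) Does it survive smoothing of the thresholding function?

Several ideas are borrowed. The ratio condition in Theorem 1 is a form of the signed-ratio monotonicity of Quah and Strulovici [6]. The separation and reweighting arguments in its proof are modeled on the theory of elicitable statistics [7], [8], and are adapted here to deterministic signals of finite length. Lemma 2 is a sign-change argument in the style of Karlin [9]. The contribution of this paper is to determine what these conditions require of the noise and of the thresholding function.

Section II sets up the risk. Section III gives the results on the noise distribution, and Section IV those on smooth thresholding functions. Section V classifies common distributions, and Section VI concludes. The longer proofs are in the Appendices.

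## II. The Risk of Soft-Thresholding

### A. Noise Model

A *signal* is a real vector $(x_0,\dots,x_{N-1})$ of any finite length. It is observed as $y_i=x_i+n_i$. Throughout, each $n_i$ is distributed as a variable $n$ with a density $p$, mean zero and variance $\sigma^2<\infty$. Independence is not needed. Write

$$F(u)=P(n\le u),\quad S=1-F,\quad G(t)=E(|n|-t)_+,$$

and let $b\le\infty$ be the essential supremum of $|n|$. The *hazard rate* is $p/S$. It is nondecreasing when $S$ is log-concave, and conversely.

Let $\eta_s(y,t)=\operatorname{sgn}(y)(|y|-t)_+$, with $\eta_s(y,\infty)=0$. The risk is

$$J(t)=\sum_iJ(t|x_i),\qquad J(t|x)=\tfrac12E\{(\eta_s(x+n,t)-x)^2\}.$$

Since $\eta_s(y,t)$ lies between $0$ and $y$, and within $t$ of $y$,

$$|\eta_s(x+n,t)-x|\le\min\{|n|+t,\ \max(|n|,|x|)\}.\tag{1}$$

Hence $J(t|x)$ is jointly continuous on $[0,\infty]\times\mathbb R$. Its derivative in $t$ is

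$$h(t|x)=E\{t-n;\ n>t-x\}+E\{t+n;\ n<-t-x\}\tag{2}$$

or, equivalently,

$$h(t|x)=x[S(t-x)-F(-t-x)]-E(n-t+x)_+-E(-n-t-x)_+.\tag{3}$$

This function is jointly continuous, and locally absolutely continuous in $t$. Put $h(t)=J'(t)=\sum_ih(t|x_i)$. From (2),

$$h(t|0)=-G(t),\qquad\lim_{|x|\to\infty}h(t|x)=t,\tag{4}$$

where the limit is locally uniform in $t$. Also, uniformly in $x$,

$$h(t|x)/t=S(t-x)+F(-t-x)+O(1/t).\tag{5}$$

We use Prékopa's theorem [10]: integrating a log-concave function over some of its variables gives a log-concave function. In particular, a log-concave density has log-concave $F$ and $S$.

### B. Optimal Thresholds and Traps

By (2), $h(t)\ge0$ for $t\ge b$, so nothing is lost by restricting $t$ to $[0,b]$. An *optimal threshold* is a minimizer of $J$ on $[0,b]$. The value $\infty$ is allowed when $b=\infty$.

A *trap* is a point $t\in(0,b)$ with $h(t)=0$ that is not optimal. The noise is *trap-free* if no signal has a trap. Note that $h(s)>0>h(t)$ with $0<s<t<b$ produces a trap, namely a maximizer of $J$ on $[s,t]$.

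We say that $J$ has $K$ *separated local minima* if there are $K$ disjoint bounded intervals on each of which $h$ is negative at the left end and positive at the right end.

## III. On Uniqueness of the Optimal Threshold

### A. An Exact Criterion

*Theorem 1:* The following statements are equivalent.

- (a) The noise is trap-free.
- (b) No signal has two finite optimal thresholds with a nonoptimal threshold between them.
- (c) For all real $x,z$, the ratio $h(t|x)/|h(t|z)|$ is nondecreasing on every subinterval of $(0,b)$ on which $h(t|x)>0>h(t|z)$.
- (d) There is a positive continuous function $\rho$ on $(0,b)$ such that $h(t|x)/\rho(t)$ is nondecreasing in $t$ for every $x$.

See Appendix A for proof.

*Remarks:*

1) By (3), condition (c) involves only the noise distribution. It reduces the question to signals that take two values.
2) Condition (d) says that the single change of variable $t\mapsto\int^t\rho$ makes the risks of all signals convex.
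3) By (b), a trap for one signal forces a tie between global minima for another. The uniqueness statement of [2] is then false for that noise.
4) Apply (d) to $x$ and to $0$. For trap-free noise and $0<s<t<b$, this gives

$$h(s|x)>0\quad\Longrightarrow\quad\frac{h(t|x)}{h(s|x)}\ge\frac{\rho(t)}{\rho(s)}\ge\frac{G(t)}{G(s)}.\tag{6}$$

### B. Noise With a Nondecreasing Hazard Rate

The noise has an *exactly exponential tail* if $S(u)=Ce^{-\alpha u}$ for all $u\ge u_0$, with $C,\alpha>0$ and $u_0\ge0$.

*Theorem 2:* Suppose that $n$ is symmetric and $S$ is log-concave. Then the noise is trap-free. Every signal has exactly one optimal threshold $t^*\in[0,b]$, with $h<0$ on $(0,t^*)$ and $h>0$ on $(t^*,b)$, unless the tail is exactly exponential and

$$\sum_i(\alpha x_i\sinh\alpha x_i-\cosh\alpha x_i)=0.\tag{7}$$

In that case every $t\ge u_0+\max_i|x_i|$ is optimal.

See Appendix B for proof.

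*Remarks:*

1) For symmetric noise, $h(0|x)=-2E\{n;\ n>|x|\}$. Hence $t^*>0$ when $b=\infty$, and the Gaussian theorem of [2] is a special case.
2) All symmetric log-concave densities are covered. The hypothesis is the symmetric case of bi-log-concavity [11], which also admits multimodal densities.
3) Suppose that the time-domain noise is i.i.d., symmetric and log-concave. By [10], each transform coefficient is symmetric and log-concave. In a periodic orthogonal wavelet transform, the coefficients of one channel have a common distribution. Theorem 2 therefore applies to each channel of the TNN.

Symmetry can be dropped if the two signs are thresholded separately.

*Corollary 1:* Let $F$ and $S$ be log-concave, and use the estimate $(y-t_1)_+-(-y-t_2)_+$ with $t_1,t_2\ge0$. For every signal, each stationary point of the risk with $0<t_1<\operatorname{ess\,sup}n$ and $0<t_2<\operatorname{ess\,sup}(-n)$ is a global minimizer.

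The proof is also in Appendix B.

### C. Skewed and Heavy-Tailed Noise

*Theorem 3:* Suppose that $b=\infty$.

- (a) If the noise is trap-free, there is a constant $L$ such that
$$S(u+L)\le F(-u),\qquad F(-u-L)\le S(u)\qquad(u\ge0).$$
If no such $L$ exists, a signal of length one already has a trap.
- (b) Suppose that $P(|n|>t+d)/P(|n|>t)\to e^{-\alpha d}$ as $t\to\infty$ for every $d>0$, where $0\le\alpha<\infty$. If the noise is trap-free, then $e^{\alpha u}S(u)$ is nondecreasing on $\{S>0\}$.
- (c) If the limit in (b) holds with $\alpha=0$, then for every $K$ there is a signal with $K$ nonzero samples whose risk has $K$ separated local minima.

See Appendix C for proof.

For a broad class of distributions, Theorems 2 and 3 give the criterion in closed form.

*Corollary 2:* Let $n$ be symmetric with a continuous hazard rate $r$ on $(-b,b)$. Suppose that $r$ is nondecreasing up to some $u_1\le b$ and nonincreasing afterwards. Then the noise is trap-free if and only if $r$ is nondecreasing on all of $(-b,b)$.

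*Proof:* Sufficiency is Theorem 2. If $r$ is not nondecreasing, it is nonincreasing and nonconstant on $(u_1,b)$. Since $\int_{u_1}^br=\infty$, we have $b=\infty$. Thus $r$ tends to a finite limit $\alpha$ and exceeds $\alpha$ on some interval. The hypothesis of Theorem 3(b) holds, but $e^{\alpha u}S(u)$ strictly decreases on that interval. ■

### D. Contaminated Gaussian Noise

*Theorem 4:* Let $n\sim(1-\varepsilon)N(0,1)+\varepsilon N(0,\tau^2)$. For each $\kappa\in(0,2)$ there is $\varepsilon_0>0$ such that the following hold for all $0<\varepsilon<\varepsilon_0$ and $\tau>1$.

- (a) If $(\tau^2-1)\log(1/\varepsilon)\le2-\kappa$, the noise is trap-free and every signal has a unique optimal threshold.
- (b) If $(\tau^2-1)\log(1/\varepsilon)\ge2+\kappa$, some signal has two distinct finite optimal thresholds.

See Appendix D for proof.

Thus the Gaussian theorem is not robust. For any fixed $\tau>1$, every sufficiently small positive contamination destroys it.

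## IV. Smooth Soft-Thresholding Functions

The smooth function of [2] is

$$\eta_{st}(y,t)=y+\tfrac12\left(\sqrt{(y-t)^2+\lambda}-\sqrt{(y+t)^2+\lambda}\right),\qquad\lambda>0.$$

For this function the threshold ranges over $[0,\infty]$.

We compare it with an average of soft-thresholding functions. Fix $\delta>0$. Let $k$ be the probability density proportional to $\exp\{-\delta^2/[w(\delta-w)]\}$ on $(0,\delta)$, and zero elsewhere. It is log-concave and infinitely differentiable. Define

$$\eta_k(y,t)=\int_0^\delta\eta_s(y,t+w)k(w)\,dw.\tag{8}$$

This function is infinitely differentiable in $(y,t)$, and $|\eta_k-\eta_s|\le\delta$. In the next theorem, the risk is computed with the indicated function in place of $\eta_s$.

*Theorem 5:*

- (a) Let $\lambda>0$ and $En^6<\infty$, and use $\eta_{st}$. For every $K$, some signal with $K$ nonzero samples has $K$ separated local minima. Moreover, some signal has two distinct finite optimal thresholds.
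- (b) Let $n$ be symmetric, with log-concave $S$ and without an exactly exponential tail, and use $\eta_k$ with any $\delta>0$. Then every signal has exactly one optimal threshold in $[0,b]$ and no trap.

See Appendix E for proof.

*Remarks:*

1) Both parts apply to Gaussian noise. Part (a) refutes the expectation stated in [2]. Part (b) supplies a function with the intended properties.
2) The signals in (a) may be very long. We make no claim about the particular test signals of [2].

## V. Examples

Table I applies the theorems to common distributions, each centered to have mean zero. In every row marked "traps", Theorem 1 also gives a signal with two distinct finite optimal thresholds.

**TABLE I. Standard Soft-Thresholding in Common Noise Distributions**

| Noise | Conclusion | Theorem |
|---|---|---|
| Uniform, symmetric triangular, logistic, hyperbolic secant | unique optimum | 2 |
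| Generalized Gaussian, exponent $\beta>1$ | unique optimum | 2 |
| Laplace ($\beta=1$) | trap-free; unique unless (7) holds | 2 |
| Generalized Gaussian, $\beta<1$ | traps; arbitrarily many local minima | 3(c) |
| Student with more than 2 degrees of freedom, lognormal | traps; arbitrarily many local minima | 3(c) |
| Symmetric variance-gamma, shape $\nu>1$ | unique optimum | 2 |
| Symmetric variance-gamma, $\nu<1$ | traps | 3(b) |
| Symmetric normal inverse Gaussian | traps | 3(b) |
| Gamma, Rayleigh, Gumbel | traps, already for $N=1$ | 3(a) |
| Skew-normal or asymmetric Laplace, nonzero skewness | traps, already for $N=1$ | 3(a) |

The rows citing Theorem 2 have log-concave densities, and only the Laplace tail is exactly exponential. Here the variance-gamma law is that of a difference of two independent gamma variables with a common shape $\nu$ and scale.

The rows citing Theorem 3(b) have $S(u)\sim Cu^\gamma e^{-\alpha u}$ with $\gamma=\nu-1$ and $\gamma=-3/2$, respectively. In both cases $e^{\alpha u}S(u)\to0$.

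In the last two rows, one tail is negligible compared with every shift of the other. These densities are log-concave, except for the gamma density with shape below one. Corollary 1 therefore restores the guarantee for all the others at the cost of a second threshold.

## VI. Conclusion

For zero-mean noise with a density and finite variance, we gave an exact criterion for the soft-thresholding risk of every signal to be free of traps. Symmetry and a nondecreasing hazard rate are sufficient. Unbalanced or heavy tails cause ties between global minima. The smooth function of [2] causes such ties even in Gaussian noise, while the function (8) does not.

Some limits remain. Outside the class of Corollary 2, the exact criterion is the ratio condition of Theorem 1 rather than a closed-form condition on the hazard rate. The boundary in Theorem 4 is asymptotic. Noise with atoms, or with unequal distributions within a channel, is not treated.

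## Appendix A: Proof of Theorem 1

*(d) implies (a):* The function $h/\rho$ is nondecreasing. So $J$ is nonincreasing before any zero of $h$ and nondecreasing after it.

*(a) implies (c):* Suppose that the ratio is larger at $s$ than at some $t>s$. Choose positive integers $j,l$ with $j/l$ strictly between the two values. The signal with $l$ samples equal to $x$ and $j$ equal to $z$ has $h(s)>0>h(t)$, and hence a trap.

*(c) implies (d):* Write $h'$ for the derivative in $t$, and define the measurable function

$$c(t)=\sup\{h'(t|z)/h(t|z):\ z\in\mathbb Q,\ h(t|z)<0\}.$$

By (c), for almost every $t$ we have $c(t)\le h'(t|x)/h(t|x)$ for all rational $x$ with $h(t|x)>0$. By (4), one such $x$ serves on any given compact subinterval of $(0,b)$. Also $c(t)\ge h'(t|0)/h(t|0)$. Thus $c$ is locally integrable.

For each rational $x$, it follows that $h'(t|x)\ge c(t)h(t|x)$ almost everywhere. On the set where $h(t|x)=0$, this holds because an absolutely continuous function has derivative zero almost everywhere on its zero set. With $\rho=\exp\int c$, the function $h(t|x)/\rho(t)$ is therefore nondecreasing. Continuity extends this to real $x$.

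*(a) implies (b):* If (b) fails, a maximizer of $J$ between the two optimal thresholds is a trap.

The remaining implication is the following lemma.

*Lemma 1:* If some signal has a trap $t_0$, then some signal has finite optimal thresholds $t_1<t_0<t_2$, while $t_0$ is not optimal for it.

*Proof:* Let the given signal have length $N_0$ and average risk $J_0=J/N_0$.

*Step 1.* There is $L\ge\max_i|x_i|$ such that

$$h(t_0|L)>0,\qquad\min_{[t_0,b]}J(\cdot|L)>\sigma^2/2=J(0|L).\tag{9}$$

The first inequality holds for large $L$ by (4). For the second, take any $L_j\to\infty$ and $t_j\to t\in[t_0,\infty]$. For $y>0$, the function $\eta_s(y,t)$ is nonincreasing in $t$, and $\eta_s(y,t)-y\to-t$ as $y\to\infty$ for finite $t$. Hence $\eta_s(L_j+n,t_j)-L_j\to n-t$. Fatou's lemma gives $\liminf J(t_j|L_j)\ge(\sigma^2+t_0^2)/2$. Compactness of $[t_0,b]$ proves (9).

*Step 2.* For $0\le\theta\le1$, put

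$$J_{-\theta}=(1-\theta)J_0+\theta J(\cdot|0),\qquad J_\theta=(1-\theta)J_0+\theta J(\cdot|L).$$

The point $t_0$ minimizes none of these functions. For $J_0$ this is the hypothesis, and the others have nonzero derivative at $t_0$. Define

$$D(J)=\min_{[0,t_0]}J-\min_{[t_0,b]}J.$$

Since $J(\cdot|0)$ is strictly decreasing on $[0,b]$, we have $D(J_{-1})>0$. By (9), $D(J_1)<0$. By compactness, there is $\Delta>0$ with

$$D(J_{-1})\ge\Delta,\quad D(J_1)\le-\Delta,\quad J_\theta(t_0)-\min J_\theta\ge\Delta\quad(|\theta|\le1).$$

Choose a finite $T\in(t_0,b]$ such that every $J_\theta$ varies by at most $\Delta/10$ on $[T,b]$.

*Step 3.* Consider signals made of $M$ blocks of length $N_0$. Starting from zero, deform the blocks linearly, one at a time, into copies of the given signal. Then deform them, one at a time, into blocks with all entries $L$. By (1), each average risk along this path is uniformly within $(\sigma^2+L^2)/M$ of some $J_\theta$. At the ends it equals $J_{-1}$ and $J_1$.

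Append one fixed sample $X$, and let $\tilde J$ be the total risk divided by $MN_0$. By (1), this sample adds a nonnegative term, which is at most $(\sigma+T)^2/M$ on $[0,T]$. Choose $M$ so that both error bounds are at most $\Delta/10$. Then choose $X^2>(MN_0+1)\sigma^2$.

On each of the sets $\{t_0\}$, $[0,t_0]$ and $[t_0,b]$, the minimum of $\tilde J$ is within $3\Delta/10$ of that of $J_\theta$. So $t_0$ is never optimal along the path, and $D(\tilde J)$ changes sign. By continuity, $D(\tilde J)=0$ for some signal on the path. That signal has optimal thresholds on both sides of $t_0$. They are finite, because its total risk satisfies $J(\infty)\ge X^2/2>J(0)$. ■

## Appendix B: Proofs of Theorem 2 and Corollary 1

*Lemma 2:* Let $Q$ be nonincreasing and log-concave, positive on $(-\infty,b)$ and zero elsewhere. On $(-\infty,b)$, let $m$ be positive and nonincreasing, with $u+m(u)$ nondecreasing. Put

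$$g(t|z)=Q(t-z)[z-m(t-z)],\tag{10}$$

taken to be zero if $t-z\ge b$. Let $H(t)=\sum_jg(t|z_j)$ be a finite sum. For $0<s<t<b$, there is $\theta>0$ such that

$$H(t)\ge\theta H(s)+\sum_{j:\,t-z_j<b}Q(t-z_j)[m(s-z_j)-m(t-z_j)].\tag{11}$$

Consequently, $H\le0$ before any zero in $(0,b)$, and $H\ge0$ after it. If $H(s)=H(t)=0$, then $m(s-z_j)=m(t-z_j)$ whenever $z_j\ge0$.

*Proof:* Put $u_j=s-z_j$ and $d=t-s$. Indices with $u_j\ge b$ contribute nothing and are discarded. Let $\theta_j=Q(u_j+d)/Q(u_j)\in[0,1]$. By log-concavity, $\theta_j$ is a nonincreasing function of $u_j$. Moreover,

$$g(s|z_j)=Q(u_j)[s-u_j-m(u_j)].$$

So an index with $g(s|z_j)>0$ has a smaller $u_j$ than any index with $g(s|z_j)<0$.

Let $\theta$ be the least $\theta_j$ among the indices with $g(s|z_j)>0$, or $1$ if there are none. Such indices have $z_j>0$, hence $t-z_j<b$, so $\theta>0$. For every $j$ we now have $\theta_jg(s|z_j)\ge\theta g(s|z_j)$.

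The difference $g(t|z_j)-\theta_jg(s|z_j)$ is the $j$th summand in (11), or zero if $t-z_j\ge b$. Summing proves (11). The consequences follow because all summands are nonnegative. ■

*Proof of Theorem 2:* Take $Q=S$ and

$$m(u)=E\{n-u\mid n>u\}=\int_0^\infty\frac{S(u+z)}{S(u)}\,dz.\tag{12}$$

Log-concavity makes the integrand nonincreasing in $u$. Also, $u+m(u)=E\{n\mid n>u\}$ is nondecreasing. The first term of (2) is $g(t|x)$, and by symmetry the second is $g(t|-x)$. Lemma 2, applied to the list of all $\pm x_i$, shows that the noise is trap-free. If $h$ has at most one zero in $(0,b)$, the stated sign pattern and uniqueness follow.

Suppose that $h$ has two zeros $s<s+d$ in $(0,b)$. With $u=s-\max_i|x_i|$, the lemma gives $m(u)=m(u+d)$. The two integrands in (12) are ordered and continuous, so they coincide. Thus

$$S(w+d)/S(w)\ \text{ is a positive constant for }u\le w<b.\tag{13}$$

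This forces $b=\infty$. It also forces the concave function $\log S$ to be affine on $[u,\infty)$. So the tail is exactly exponential.

For such a tail and $t\ge u_0+|x|$, (10) gives

$$h(t|x)=\frac{2C}{\alpha}e^{-\alpha t}(\alpha x\sinh\alpha x-\cosh\alpha x).$$

The same formula holds for $t\ge u+|x|$, so $h(s)=0$ implies (7). Conversely, under (7) every $t\ge u_0+\max_i|x_i|$ is stationary, and hence optimal. ■

*Proof of Corollary 1:* The two parts of the estimate have disjoint supports. The risk is therefore a function of $t_1$ plus a function of $t_2$. The derivative of the first is $\sum_ig(t_1|x_i)$, with $Q=S$ and $m$ as in (12). Apply Lemma 2 with $\operatorname{ess\,sup}n$ in place of $b$. Beyond that point the derivative is nonnegative, as is the first term of (2). The same argument for $-n$ and $-x_i$ treats $t_2$. ■

## Appendix C: Proof of Theorem 3

*(a)* By (4), choose $x\ge1$ with $h(1|x)>0$ and $h(1|-x)>0$. If no signal of length one has a trap, then $h(t|\pm x)\ge0$ for $t\ge1$. By (3), $h(t|x)\ge0$ implies $F(-t-x)\le S(t-x)$. Likewise, $h(t|-x)\ge0$ implies $S(t+x)\le F(x-t)$. Put $u=t-x$ and $L=2x$.

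*(b)* Since $G(t)=\int_t^\infty P(|n|>w)\,dw$, we have $G(t+d)/G(t)\to e^{-\alpha d}$. Fix $u$ with $S(u)>0$. By (5), as $t\to\infty$,

$$h(t|t-u)/t\to S(u),\qquad h(t+d|t-u)/t\to S(u+d).$$

Then (6) gives $S(u+d)/S(u)\ge e^{-\alpha d}$.

Part (c) uses the following lemma, which is needed again in Appendix E.

*Lemma 3:* Suppose that $h(1|x)$ is bounded in $x$, and that the following hold.

1) The function $\gamma(t)=-h(t|0)/t$ is positive and continuous on $[1,\infty)$, and tends to zero.
2) As $t\to\infty$, $\gamma(t+d)/\gamma(t)\to1$ uniformly for bounded $d$.
3) The ratio $h(t|x)/t$ tends to $1$ when $t\to\infty$ and $x-t\to\infty$. It tends to $0$ when $x\to\infty$ and $t-x\to\infty$.

Then for every $K$, some signal with $K$ nonzero samples has $K$ separated local minima.

*Proof:* Choose $D$ so that both limits in 3) hold to within $1/(4K)$ once the relevant quantities are at least $D$. For a large integer $M$, let $x_j$ be the first point of $[1,\infty)$ with

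$$M\gamma(x_j)=K-j+\tfrac12,\qquad j=1,\dots,K.$$

These points increase with $j$ and tend to infinity with $M$. By 2), $x_{j+1}-x_j\to\infty$ and $M\gamma(x_j\pm D)\to K-j+\frac12$.

Take the signal consisting of $x_1,\dots,x_K$ and $M$ zeros. As $M\to\infty$,

$$\frac{h(x_j-D)}{x_j-D}\ge(K-j+1)-\tfrac14-(K-j+\tfrac12)-o(1)>0,$$

$$\frac{h(x_j+D)}{x_j+D}\le(K-j)+\tfrac14-(K-j+\tfrac12)+o(1)<0.$$

Also $h(1)<0$ for large $M$. The required intervals are $[1,x_1-D]$ and $[x_j+D,x_{j+1}-D]$ for $j<K$. ■

*(c)* Here $\gamma(t)=G(t)/t$. Condition 2) follows from $G(t+d)/G(t)\to1$ and monotonicity. Condition 3) follows from (5), and $|h(1|x)|\le1+\sigma$ by (2). ■

## Appendix D: Proof of Theorem 4

Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. Put $q=1-\tau^{-2}$.

*(a)* Define

$$\Lambda=\log\frac{\tau(1-\varepsilon)}{\varepsilon},\qquad\zeta=\frac{qu^2}2-\Lambda,\qquad w=\frac1{1+e^{-\zeta}}.$$

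Then $-p'/p=u(1-qw)$. Since $w(1-w)\le1/4$ and $\zeta w(1-w)\le1/2$, for $\Lambda\ge0$ we get

$$-(\log p)''=1-qw-2q(\zeta+\Lambda)w(1-w)\ge1-2q-q\Lambda/2.$$

Under the hypothesis, $q\to0$ and $q\Lambda\le2-\kappa+o(1)$, uniformly as $\varepsilon\to0$. So $p$ is log-concave for small $\varepsilon$. Its tail is not exactly exponential, and Theorem 2 applies.

*(b)* Suppose that the noise is trap-free along a sequence with $\varepsilon\to0$. We show that $(\tau^2-1)\log(1/\varepsilon)$ has a subsequential limit at most $2$. By Theorem 1, this proves (b).

The ratio $\bar\Phi(u/\tau)/\bar\Phi(u)$ increases from $1$ to $\infty$ on $u\ge0$. Define $T>0$ by

$$(1-\varepsilon)\bar\Phi(T)=\varepsilon\bar\Phi(T/\tau).\tag{14}$$

Then $T\to\infty$. With $\Pi(u)=E(n-u)_+$, symmetry gives $G=2\Pi$, and (3) becomes

$$h(s|x)=x[S(s-x)-S(s+x)]-\Pi(s-x)-\Pi(s+x).\tag{15}$$

*Step 1: $qT$ is bounded.* For $u\ge0$ we have

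$$\Pi(u)\le\tau S(u),\qquad S(u+16\tau)\le S(u)/2.$$

Indeed, both inequalities hold for each Gaussian component at $u=0$, and extend to $u\ge0$ by log-concavity of $\bar\Phi$.

Take $x=8\tau$ and $s=T-1+x$. Then (15) gives $h(s|x)\ge xS(T-1)/4$ and $h(s+1|x)\le xS(T)$. By (6), (14) and $\phi(v)/\bar\Phi(v)\ge v$,

$$\frac{G(s+1)}{G(s)}\le\frac{4S(T)}{S(T-1)}\le\frac{8\bar\Phi(T)}{\bar\Phi(T-1)}\le8e^{1-T}.$$

Let $\Psi(v)=\int_v^\infty\bar\Phi$. The Mills expansion gives $\bar\Phi(v)/\Psi(v)=v+O(1/v)$, so $\bar\Phi(v)/\Psi(v)\le v+C_0$ on $v\ge0$ for an absolute constant $C_0>0$. For $u\ge T$, the value $S(u)$ lies between $\varepsilon\bar\Phi(u/\tau)$ and twice that number. Hence

$$\frac{G(s+1)}{G(s)}\ge\frac{\Psi((s+1)/\tau)}{2\Psi(s/\tau)}\ge\frac12\exp\{-T/\tau^2-8-C_0\}.$$

The two bounds give $e^{qT}\le16e^{9+C_0}$.

*Step 2: the constant.* By Step 1, $\tau\to1$, and $qT\to a$ along a subsequence. Apply $\bar\Phi(v)\sim\phi(v)/v$ to (14). It gives $qT^2/2=\log(1/\varepsilon)+o(1)$, so

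$$(\tau^2-1)\log(1/\varepsilon)\to a^2/2.$$

For fixed $z$, the Mills expansions of the two components give

$$S(T+z)\sim\bar\Phi(T)e^{-Tz}W(z),\qquad\Pi(T+z)\sim S(T+z)/T,$$

where $W(z)=e^{-z^2/2}(1+e^{az})$. For fixed $x>0$, (15) then yields $h(T+z|x)\sim xS(T+z-x)$.

Use (6) with $s=T$ and $t=T+x$, and pass to the limit. The result is $W(0)^2\ge W(x)W(-x)$, that is,

$$e^{-x^2}\cosh^2(ax/2)\le1.$$

Letting $x\to0$ gives $a^2\le4$. ■

## Appendix E: Proof of Theorem 5

*(a)* Put $R(z)=\frac12(1-z/\sqrt{z^2+\lambda})$, which decreases from $1$ to $0$. Then

$$\eta_{st}(y,t)=\int_{t-y}^{t+y}R(z)\,dz,\qquad\partial_t\eta_{st}(y,t)=R(t+y)-R(t-y).$$

The derivative has the sign of $-y$ and modulus below one. Also $\eta_{st}(y,0)=y$ and $\eta_{st}(y,\infty)=0$. Therefore (1) holds for $\eta_{st}$, and

$$h(t|x)=E\{[\eta_{st}(x+n,t)-x]\,\partial_t\eta_{st}(x+n,t)\}.$$

In particular, $h(t|0)<0$ for $t>0$, and $|h(1|x)|\le1+\sigma$.

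When $y-t\to\infty$, we have $\eta_{st}(y,t)-y+t\to0$ and $\partial_t\eta_{st}\to-1$. When $t-|y|\to\infty$, we have $\partial_t\eta_{st}\to0$. Dominated convergence gives condition 3) of Lemma 3. It also gives $h(t|x)\to t$ as $x\to\infty$.

For $z>0$ we have $R(z)\le\lambda/(4z^2)$ and $|R'(z)|\le\lambda/(2z^3)$, with asymptotic equality as $z\to\infty$. Hence, for fixed $y$,

$$t^5\eta_{st}(y,t)\,\partial_t\eta_{st}(y,t)\to-\lambda^2y^2/2.$$

For $|y|\le t/2$, the left side is at most $16\lambda^2y^2$ in modulus. For $|y|>t/2$, it is at most $t^5|y|\le32y^6$. Since $En^6<\infty$, dominated convergence gives

$$\gamma(t)\sim\frac{\lambda^2\sigma^2}{2t^6}.$$

Conditions 1) and 2) follow, and Lemma 3 gives the local minima. For $K\ge2$ there is a trap between two of them.

The proof of Lemma 1 used only the following facts: the bound (1), continuity of the risk, monotonicity of the thresholding function in $t$ for $y>0$, its limit as $y\to\infty$, the sign of $h(t|0)$, and the limit $h(t|x)\to t$. All of these hold for $\eta_{st}$ with $[0,\infty]$ in place of $[0,b]$. So some signal has two distinct finite optimal thresholds.

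*(b)* Put $f(z)=\int(z-w)_+k(w)\,dw$, so that $\eta_k(y,t)=f(y-t)-f(-y-t)$. We have $f''=k$ and $0\le f'\le1$, and $f'$ is log-concave by [10].

For $t\ge0$, the two terms of $\eta_k$ are never both nonzero. By symmetry, $h(t|x)=g(t|x)+g(t|-x)$, where $g$ has the form (10) with

$$Q(u)=Ef'(n-u),\qquad m(u)=\frac{E\{(ff')(n-u)\}}{Q(u)}.$$

If $t\ge b$, then $f(n-t+x)\le x$ wherever $f'(n-t+x)>0$. So $g\ge0$ there, and the restriction to $[0,b]$ again loses nothing. We check the hypotheses of Lemma 2.

First, $Q(u)=\int k(z)S(u+z)\,dz$ is log-concave by [10]. It is nonincreasing, and positive exactly for $u<b$. Clearly $m>0$.

Second, $u+m(u)$ is the mean of $u+f(\xi-u)$ under the density proportional to $f'(\xi-u)p(\xi)$. This density increases with $u$ in likelihood ratio order, because $f'$ is log-concave. The function $u+f(\xi-u)$ is nondecreasing in both $u$ and $\xi$. Hence $u+m(u)$ is nondecreasing.

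Third, integration by parts gives

$$E\{(ff')(n-u)\}=\int_0^\infty(fk+f'^2)(z)\,S(u+z)\,dz.$$

So $1/m(u)$ is the mean of $\omega=k/(fk+f'^2)$ under the probability density proportional to this integrand. That density is positive on $(0,b-u)$. On $(0,\delta)$, the function $\omega=1/(f+f'^2/k)$ is positive and strictly decreasing, since $f'/k$ is nondecreasing. It vanishes for $z\ge\delta$.

Let $d>0$ and $u+d<b$. Replacing $u$ by $u+d$ reweights the density by the continuous nonincreasing function $\theta(z)=S(u+d+z)/S(u+z)$. Therefore

$$\frac1{m(u+d)}-\frac1{m(u)}=\frac{\operatorname{Cov}(\omega,\theta)}{E\theta}\ge0.$$

Equality requires $\theta(z)=\theta(z')$ whenever $0<z<z'<b-u$ and $z<\delta$. Then $\theta$ is constant. This is (13), which forces an exactly exponential tail.

Thus $m$ is strictly decreasing. By Lemma 2, $h$ has at most one zero in $(0,b)$. If it has one, it is negative before that zero and positive after it. This proves (b). ■
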